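# Distributional TD Learning with Linear Features Can Learn the Whole Reward Sequence in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributional temporal difference (TD) learning with $d$ linear features, from independent one-step on-policy transitions. Existing guarantees concern a scalar return, hold in the Cramér or 1-Wasserstein distance, and produce signed measures. We show that when rewards take $m$ values, the joint law of the next $H$ rewards can be learned in total variation, in polynomial time, although it has $m^H$ atoms. We assume that this law is linear in the features, but we do not assume Bellman completeness. After a polynomial burn-in, the sample complexity is $O(H^2md^2/\varepsilon^2)$. Up to a logarithm, this matches a lower bound for time-inhomogeneous chains with $d$ states. Misspecification is amplified only polynomially. If only the discounted return distribution is linear in the features, it is learned with polylogarithmic dependence on the number of atoms and on the reward dimension. The usual least-squares projection fails at our task, with an error that grows exponentially in $H$ on a six-state chain. Our algorithm instead learns regression weights under which the projected Bellman backup obeys a $\chi^2$ data-processing inequality.

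## 1 Introduction

Distributional policy evaluation seeks the law of a policy's return, which is what risk-sensitive decisions depend on [3, 4]. In tabular problems, learning this law in the 1-Wasserstein distance is as easy as learning its mean [6, 7]. Peng, Jin, Zhang and Zhang [1] asked whether this survives function approximation. They gave a positive answer for linear features by analyzing linear-categorical TD learning (Linear-CTD), and Jin et al. [2] sharpened the rate.

Both analyses use the fact that the least-squares projection and the Bellman operator are non-expansive in the Cramér distance. This limits what is learned. The estimate is a signed measure, the return is scalar, and converting the bound to total variation on $K$ atoms costs a factor $K^2$ in samples. A learned tabular model has none of these limits. It can be simulated, so it predicts drawdowns, ruin times and many returns jointly. With function approximation, the total variation guarantee of Wu, Uehara and Sun [8] relies on Bellman completeness and a maximum likelihood oracle. This leaves open a stronger form of the question in [1]: *Can bootstrapping with $d$ linear features learn everything about future rewards that can be learned in a table with $d$ states, from as few samples and in polynomial time?*

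We show that it can, after a polynomial burn-in, when rewards take finitely many values. The one change needed is to weight the regression for each atom.

**Notation.** The symbol $\lesssim$ hides a universal constant, and $C$ is a universal constant that may change from line to line. We write $\mathsf E$ for expectation over one fresh state or transition, and $\mathbb E$ for expectation over the data. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or spectral) and Frobenius norms. For a symmetric matrix $A$, $[A]_+$ sets the negative eigenvalues to zero. We put $0/0=0$.

**Contributions.** Algorithmically, we introduce a weighted version of Linear-CTD. Each atom carries an envelope that bounds its estimate. The envelope is backed up along with the estimate, and a stochastic gradient pass over $d\times d$ matrices turns it into regression weights.

Theoretically, we prove that
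$$T=O\big(H^2md^2\varepsilon^{-2}\big)+\mathrm{poly}(m,H,\lambda^{-1})$$
transitions suffice for total variation error $\varepsilon$, however many atoms there are (Theorem 4.1). Here $\lambda$ is a lower bound on the eigenvalues of the feature covariance. For the whole reward sequence, we sample from the learned law in polynomial time and tolerate misspecification in total variation (Theorem 4.2). The leading term is minimax optimal up to a logarithm (Theorem 4.3). Corollary 4.4 treats scalar and vector discounted returns. To our knowledge, no efficient algorithm was known for learning the reward sequence from one-step transitions under realizability alone.

**Organization.** Section 2 gives the setting and shows why least squares fails. Section 3 presents the algorithm and Section 4 states the results. Section 5 outlines the proofs and Section 6 concludes. Appendix A discusses related work, and Appendices B–D contain the remaining proofs.

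## 2 Backgrounds

### 2.1 Distributional Policy Evaluation

We fix a policy and absorb it into the dynamics on a Polish state space. Time is indexed by the number of steps to go. Starting from $s_H\sim\mu_H$, the chain draws $(r_h,s_{h-1})\sim P_h(\cdot\mid s_h)$ for $h=H,\dots,1$. Let $\mu_h$ be the law of $s_h$. Rewards lie in a known set $\mathcal R$ of $m\ge2$ elements, which may be numbers, vectors or arbitrary symbols.

For each $h$ the learner receives a batch of $2n$ independent copies of $(s,r,s')=(s_h,r_h,s_{h-1})$. The batches are independent, so the learner never sees two consecutive steps of one trajectory. The total sample size is $T=2nH$. For a stationary chain this is the generative model setting of [1].

**Recursive statistics.** A recursive statistic consists of finite sets of atoms $\mathcal X_0,\dots,\mathcal X_H$, a known law $\nu$ on $\mathcal X_0$, and known maps $u_h:\mathcal R\times\mathcal X_{h-1}\to\mathcal X_h$. Draw $X_0\sim\nu$ independently of the chain and put $X_h=u_h(r_h,X_{h-1})$. After deleting atoms, we may assume that $\nu>0$ and that each $u_h$ is onto. Define
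$$f_h(x\mid s)=\Pr(X_h=x\mid s_h=s).$$
Our target is $f_H$. For any array $e(x'\mid s')$ at level $h-1$, define its backup by
$$(B_he)(x\mid r,s')=\sum_{x':\,u_h(r,x')=x}e(x'\mid s').$$
The distributional Bellman equation is then
$$f_h(x\mid s)=\mathsf E\big[(B_hf_{h-1})(x\mid r,s')\,\big|\,s\big].\tag{1}$$

The return corresponds to $u_h(r,x')=r+\gamma x'$. The **reward sequence** corresponds to $\mathcal X_h=\mathcal R^h$ and $u_h(r,x')=(r,x')$. Its atoms form a tree in which the children of $x'$ are the $m$ words $(r,x')$. Learning it in total variation means learning every function of the rewards at once.

For an array at level $h$, write $\|e\|_1=\sum_x\mathsf E_{\mu_h}|e(x\mid s)|$. The loss of an estimate $p$ is
$$\mathcal L(p)=\mathsf E_{s\sim\mu_H}\mathrm{TV}\big(p(\cdot\mid s),f_H(\cdot\mid s)\big).$$

### 2.2 Linear Function Approximation

The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|\le1$ and $\mathsf E_{\mu_h}[\phi\phi^\top]\succeq\lambda I$ for $1\le h\le H$, where $\lambda>0$ is known. In particular $d\le1/\lambda$. An array is *linear* if it has the form $g(x\mid s)=\phi(s)^\top\theta(x)$.

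The statistic is **realizable** if $f_1,\dots,f_H$ are linear. We use two relaxations, with parameters $\delta,\zeta\in[0,1]$.

- It is **$\delta$-realizable** if there are linear $g_h$ with $\sum_x|f_h(x\mid s)-g_h(x\mid s)|\le\delta$ for all $h\ge1$ and $s$.
- It is **relatively $\zeta$-realizable** if there are linear $g_h$ with $|f_h-g_h|\le\zeta f_h$ pointwise for all $h\ge1$. This implies the first condition with $\delta=\zeta$.

Realizability is preserved when features are added. Bellman completeness, which asks that the expected backup of *every* linear array be linear, is not.

The linear-categorical projection is ordinary least squares, applied atom by atom [1, Proposition 3.1]. In our setting this gives the *least-squares recursion*. It starts from $\hat f_0=\nu$ and obtains $\hat f_h(x\mid\cdot)$ by regressing $(B_h\hat f_{h-1})(x\mid r,s')$ on $\phi(s)$ in batch $h$, taking the minimum-norm solution. This recursion is unstable.

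**Proposition 2.1.** *There is a stationary six-state chain with $m=3$, $d=5$ and a realizable reward sequence, and there are constants $c,n_1>0$, such that the least-squares recursion satisfies*
$$\mathbb E\|\hat f_H-f_H\|_1\ge c\,(8/7)^H/\sqrt n\qquad\text{for all }H\ge2,\ n\ge n_1.$$

The proof is in Appendix B.

## 3 Weighted Linear-Categorical TD Learning

For a positive weight $w(s)$ and a function $z$ of the transition, let
$$\|g\|_w^2=\mathsf E[wg^2],\qquad \Sigma_w=\mathsf E[w\phi\phi^\top],\qquad \Pi_wz=\phi^\top\Sigma_w^{-1}\mathsf E[w\phi z].$$
Here $w$ and $\phi$ are evaluated at the first state $s$. The following lemma determines which weights to look for.

**Lemma 3.1.** *Let $Y\ge0$ be a function of the transition, and suppose that*
$$\mathsf E[w^2Y\phi\phi^\top]\preceq(1+\Delta)\Sigma_w.\tag{2}$$
*Then $\|\Pi_wz\|_w^2\le(1+\Delta)\,\mathsf E[z^2/Y]$ for every bounded $z$ that vanishes where $Y$ does.*

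*Proof.* Let $g=\Pi_wz$. By Cauchy–Schwarz and (2),
$$\|g\|_w^4=(\mathsf E[wgz])^2\le\mathsf E[w^2Yg^2]\,\mathsf E[z^2/Y]\le(1+\Delta)\|g\|_w^2\,\mathsf E[z^2/Y].\qquad\square$$

To iterate this inequality we also need $\mathsf E[1/w]$ to be not much larger than $\mathsf EY$. The weight $1/\mathsf E[Y\mid s]$ has both properties, but without completeness it is an arbitrary function of $s$ and cannot be estimated. Condition (2), however, is a single $d\times d$ matrix inequality, and we can enforce it directly. Put
$$a=\frac{\lambda}{mH},\qquad \mathrm{cl}(z)=\min\{1,\max\{a,\sqrt z\}\}.$$

**The subroutine $\mathrm{Fit}(y,Y,\bar b)$.** Its inputs are functions $y,Y$ of $(r,s')$ and a number $\bar b>0$, with $|y|\le Y\le\bar b$. First divide $y$ and $Y$ by $\bar b$. Let $S_i$ be the first state of the $i$-th transition in the batch, and let $\phi_i,y_i,Y_i$ be the values at that transition.

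1. *Weights.* Start from $A_1=0$. For $i=1,\dots,n$, put $W_i(s)=\mathrm{cl}\big(\phi(s)^\top A_i\phi(s)\big)$ and
$$G_i=\frac{Y_i-W_i(S_i)}{W_i(S_i)^2}\,\phi_i\phi_i^\top,\qquad A_{i+1}=[A_i+a^5G_i]_+ .\tag{3}$$
Let $w=\frac1n\sum_{i\le n}1/W_i$ and $V=\frac1n\sum_{i\le n}W_i$.

2. *Regression.* Let $\hat\Sigma=\frac1n\sum_{i>n}w(S_i)\phi_i\phi_i^\top$. If $\hat\Sigma\succeq\frac\lambda2I$, put $\hat\theta=\hat\Sigma^{-1}\frac1n\sum_{i>n}w(S_i)\phi_iy_i$. Otherwise put $\hat\theta=0$. Let $\hat f=\phi^\top\hat\theta$.

3. *Envelope.* Let $Q=\max\{V,|\hat f|\}$ and $b=\max\big\{\frac1n\sum_{i\le n}\mathrm{cl}(\|A_i\|),\ \|\hat\theta\|\big\}$.

Finally multiply $\hat f,V,Q,b$ by $\bar b$, divide $w$ by $\bar b$, and return $(\hat f,Q,b)$. The output satisfies $|\hat f|\le Q\le b$ and $Q>0$.

**The recursion.** Put $\hat f_0(x\mid s)=Q_0(x\mid s)=b_0(x)=\nu(x)$. For $h=1,\dots,H$ and $x\in\mathcal X_h$, let
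$$\bar b_h(x)=\sum_{(r,x'):\,u_h(r,x')=x}b_{h-1}(x'),$$
and use batch $h$ to compute
$$\big(\hat f_h(x\mid\cdot),\,Q_h(x\mid\cdot),\,b_h(x)\big)=\mathrm{Fit}\big((B_h\hat f_{h-1})(x\mid\cdot),\ (B_hQ_{h-1})(x\mid\cdot),\ \bar b_h(x)\big).\tag{4}$$
All atoms of a level share the same batch. The output is the probability distribution $\hat p(x\mid s)\propto|\hat f_H(x\mid s)|$. Here and below, a zero vector is normalized arbitrarily.

**The sampler.** For the reward sequence, (4) at a word depends only on its parent. One value $\hat f_H(x\mid s)$ therefore costs $H$ calls to Fit. To draw a sequence from state $s$, proceed as follows.

1. Place $n$ particles at the root.
2. Level by level, if $x'$ holds $N_{x'}$ particles, give each child $x$ an independent Poisson number $N_x$ of particles with mean $N_{x'}b_h(x)/b_{h-1}(x')$. Call Fit only at children of occupied words.
3. Output a leaf $x$ with probability proportional to $N_x|\hat f_H(x\mid s)|/b_H(x)$.

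We write $\tilde p(\cdot\mid s)$ for the law of the output given the data.

**Remark 1 (Comparison with Linear-CTD).** The estimates are still linear in $\phi$, and the targets are still one-step backups. The update (3) is a clipped stochastic gradient step for the Poisson loss $W-Y\log W$ with $W=(\phi^\top A\phi)^{1/2}$. This loss is not convex in $A$, but we do not need to minimize it, because (2) is only its first-order condition.

## 4 Non-Asymptotic Statistical Analysis

In all upper bounds we assume
$$n\ge n_0:=(mH)^7\lambda^{-10}.$$

### 4.1 Convergence in Total Variation

**Theorem 4.1 (Any recursive statistic).** *If the statistic is relatively $\zeta$-realizable, then*
$$\mathbb E\,\mathcal L(\hat p)\lesssim\sqrt{\frac{Hmd^2}{n}}+\sqrt H\,\zeta .$$

Neither the bound nor the burn-in depends on the number of atoms. For the reward sequence, the computation is efficient as well.

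**Theorem 4.2 (The reward sequence in polynomial time).** *If the reward sequence is $\delta$-realizable, then*
$$\mathbb E\,\mathcal L(\tilde p)\lesssim\sqrt{\frac{Hmd^2}{n}}+\frac{mH^3}{\lambda^{3/2}}\,\delta .$$
*One draw from $\tilde p(\cdot\mid s)$, including all calls to Fit, takes $O(mHn^3d^2/\lambda)$ arithmetic operations in expectation.*

We count a symmetric eigendecomposition as $O(d^3)$ operations and a Poisson draw as $O(1)$. In the realizable case, both theorems give expected loss $\varepsilon$ from
$$T=O\big(H^2md^2\varepsilon^{-2}+Hn_0\big)\tag{5}$$
transitions. The leading term does not involve $\lambda$.

### 4.2 Minimax Lower Bound

**Theorem 4.3.** *Let $d,m\ge2$, $\ell=\lceil\log_md\rceil$ and $H\ge2\ell+2$. Consider time-inhomogeneous chains with $d$ states, one-hot features and uniform marginals $\mu_h$. For every $n$ and every estimator $p$ of the law of the reward sequence, some such chain has*
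$$\mathbb E\,\mathcal L(p)\gtrsim\min\Big\{1,\sqrt{\frac{Hmd^2}{\ell\,n}}\Big\}.$$

Thus the leading term of (5) is optimal up to the factor $\ell$, and up to a constant when $m\ge d$. After the burn-in, $d$ realizable features on any state space cost essentially as much as a table with $d$ states.

### 4.3 Discounted Returns

Now let the chain be homogeneous with stationary law $\mu_\pi$, and let $\mathcal R\subset[0,1]^q$. Write $\eta^\pi(s)$ for the law of the infinite-horizon $\gamma$-discounted return. For an integer $K\ge1$, put $\iota_K=1/(K(1-\gamma))$ and
$$D_K(\eta,\eta')=\inf\ \mathrm E\min\{1,\|Z-Z'\|_\infty/\iota_K\},$$
where the infimum is over couplings of $Z\sim\eta$ and $Z'\sim\eta'$.

**Corollary 4.4.** *Suppose only that $s\mapsto\eta^\pi(s)(E)$ is linear in $\phi(s)$ for every Borel set $E$. Let $\varepsilon\in(0,1/2]$ and*
$$H=\Big\lceil\frac{20}{1-\gamma}\log\frac{qK}{\varepsilon(1-\gamma)}\Big\rceil.$$
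*From the number of transitions in (5), the algorithm produces probability measures $\hat\eta(s)$ with*
$$\mathbb E\,\mathsf E_{s\sim\mu_\pi}D_K\big(\hat\eta(s),\eta^\pi(s)\big)\lesssim\varepsilon .$$
*For fixed $q$, its running time is polynomial in $T$ and $K$.*

**Remark 2 (Comparison with existing rates).** For $q=1$, $D_K$ dominates the total variation distance between the categorical projections onto the grid of spacing $\iota_K$. The corollary replaces the factor $K^2$ obtained from [1, 2] by $\log^2K$ in the leading term.

For $K=1$, $D_1/(1-\gamma)$ is the 1-Wasserstein distance for the supremum norm. The joint law of $q$ returns is therefore learned to Wasserstein error $\varepsilon$ with leading term $md^2(1-\gamma)^{-4}\varepsilon^{-2}$, up to logarithms, and $q$ enters only through the logarithms. If the reward sequence is also realizable, Theorem 4.2 makes the running time polynomial in $q$ as well. We do not claim to improve the scalar Wasserstein rates of [1, 2].

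## 5 Proof Outlines

The lemmas of this section are proved in Appendix C.

### 5.1 One Call to Fit

The first two lemmas hold for any fixed inputs and need no realizability.

**Lemma 5.1 (Weights).** *We always have $1/Q\le1/V\le w$, $\ 1/\bar b\le w\le1/(a\bar b)$ and $b\le\mathsf EQ/\lambda$. Moreover,*
$$\mathbb E\,\mathsf EV\le\mathsf EY+2a\bar b,$$
*and (2) holds for some $\Delta\ge0$ that depends only on the first $n$ transitions and satisfies $\mathbb E\Delta\le3/H$.*

**Lemma 5.2 (Regression).** *Let $\beta=\sup|y|$, $\ \rho=\inf_\theta\mathsf E\big|\mathsf E[y\mid s]-\phi^\top\theta\big|$ and $\Gamma=a^{-2}\lambda^{-3/2}$. For every fixed bounded $z$ that vanishes where $Y$ does,*
$$\mathbb E\|\hat f-\Pi_wz\|_w^2\le\Big(1+\frac CH\Big)\mathsf E\frac{(y-z)^2}{Y}+\frac Cn\big(d\beta+\Gamma\rho+a\bar b\big).$$

### 5.2 Stability Analysis

For an array at level $h$, let
$$\chi_h^2(e)=\sum_x\mathsf E_{\mu_h}\frac{e(x\mid s)^2}{Q_h(x\mid s)}.$$
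For each $r$, the map $u_h(r,\cdot)$ partitions $\mathcal X_{h-1}$, and the next state in batch $h$ has law $\mu_{h-1}$. Cauchy–Schwarz and the bound $b\le\mathsf EQ/\lambda$ therefore give
$$\sum_x\mathsf E\frac{(B_he)^2}{B_hQ_{h-1}}\le\chi^2_{h-1}(e),\qquad
\sum_x\mathsf E[B_hQ_{h-1}]=\sum_{x'}\mathsf EQ_{h-1},\qquad
a\sum_x\bar b_h(x)\le\frac1H\sum_{x'}\mathsf EQ_{h-1}.\tag{6}$$
For the reward sequence, (6) also holds *locally*: the sums on the right may be restricted to one word $x'$, and those on the left to its children.

Let $\mathbb E_{h-1}$ condition on batches $1,\dots,h-1$. Define the mass of an atom by
$$\Psi_h(x)=\mathsf E\Big[\frac{\hat f_h(x\mid s)^2}{Q_h(x\mid s)}+Q_h(x\mid s)\Big].$$

**Lemma 5.3 (Mass).** *We have $\mathbb E_{h-1}\Psi_h(x)\lesssim\bar b_h(x)$ and*
$$\mathbb E_{h-1}\sum_x\Psi_h(x)\le(1+C/H)\sum_{x'}\Psi_{h-1}(x').$$
*For the reward sequence, the second inequality also holds locally.*

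The initial total mass is $2$, so $\mathbb E\sum_x\mathsf EQ_h\lesssim1$ at every level. By Cauchy–Schwarz, every random array $e$ at level $h$ satisfies
$$\mathbb E\|e\|_1\lesssim\big(\mathbb E\chi_h^2(e)\big)^{1/2}.\tag{7}$$
This is why the number of atoms does not appear.

### 5.3 Key Steps in the Proofs

Define the population recursion with the algorithm's own weights:
$$f^\star_0=f_0,\qquad f_h^\star(x\mid\cdot)=\Pi_w\big[(B_hf^\star_{h-1})(x\mid\cdot)\big],$$
where $w$ is the weight computed at $(h,x)$. Let $\varepsilon_{\rm app}=\max_h\mathbb E\|f_h^\star-f_h\|_1$.

**Lemma 5.4 (Approximation error).**

*(a) If the statistic is relatively $\zeta$-realizable and $\zeta^2\le1/(2H)$, then $\varepsilon_{\rm app}\lesssim\sqrt H\zeta$.*

*(b) For a $\delta$-realizable reward sequence, $\varepsilon_{\rm app}\lesssim mH^2\lambda^{-3/2}\delta$.*

**Lemma 5.5 (Estimation error).** *If the statistic is $\delta$-realizable, then for every $h$,*
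$$\mathbb E\chi_h^2(\hat f_h-f_h^\star)\lesssim Hmd^2/n+(\varepsilon_{\rm app}+\delta)^2.$$

*Proof of Theorem 4.1.* The claim is trivial if $\zeta^2>1/(2H)$. Otherwise, note that normalization at most doubles the $\ell_1$ error, so $\mathcal L(\hat p)\le\|\hat f_H-f_H\|_1$. Now combine (7), Lemma 5.4(a), and Lemma 5.5 with $\delta=\zeta$. $\square$

Theorem 4.2 uses Lemma 5.4(b) instead, together with a variance bound for the particles. Appendix D gives its proof and those of Theorem 4.3 and Corollary 4.4.

## 6 Conclusions

Linear distributional TD learning is not tied to the Cramér distance. With learned weights it recovers the law of all future rewards in total variation, in polynomial time and at the tabular minimax rate, without Bellman completeness.

Several limits remain. The burn-in $n_0$ is a large polynomial, so optimality is established only for small $\varepsilon$. The data are independent and on-policy, and the reward set is finite. The lower bound uses time-inhomogeneous chains, and reusing data might save a factor $H$ for homogeneous ones. Finally, when only a vector return is realizable, our running time is exponential in its dimension.

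## Appendix A: Related Work

**Distributional reinforcement learning.** Linear-categorical methods with signed measures go back to [5], and [1, 2] give their finite-sample theory. Tabular total variation bounds appear in [10], and tabular multivariate algorithms in [11]. The closest result with function approximation is fitted likelihood estimation [8], which also handles off-policy data. It needs completeness, and its bound scales with the bracketing entropy of the model class. For linear arrays, that entropy grows with the number of atoms. Completeness is avoided in [9], for the energy distance.

**Low-rank sequence models.** A realizable reward sequence is a low-rank distribution. Spectral and regression methods learn such distributions under conditioning assumptions [12, 13]. Without these assumptions, learning from the sequences alone is as hard as learning noisy parities [14]. Conditional queries remove the obstacle [15, 16]. Liu and Moitra [16] also face exponential error growth, and they stop it by projecting in relative entropy. Our data are different: we see state features, but we make no queries and never observe a sampled future.

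**Sources of the techniques.** Reweighting is used to stabilize off-policy TD in [17, 18], through a matrix inequality in [17], and to reduce variance in [19]. Our weights differ from atom to atom and repair an on-policy instability. Controlling an $L^1$ norm by a weighted $L^2$ norm follows the idea of Lewis's change of density [20]. The proof of Lemma 5.1 is an approachability argument in the style of [21, 22]. We also use barycentric spanners [23], and the sampler is a branching scheme in the spirit of [24].

## Appendix B: Omitted Proofs in Section 2

*Proof of Proposition 2.1.* The states are $(i,u)\in\{0,1,2\}\times\{\pm1\}$, and the reward is the symbol $i$. The chain stays put with probability $7/8$ and otherwise jumps to a uniform state. The features are an orthonormal basis of
$$\mathcal V=\Big\{g\in\mathbb R^6:\ \langle g,u\rangle:=\sum_{i,u}u\,g(i,u)=0\Big\}.$$
The law of the rewards depends only on $i$, so it is realizable. Split each $g\in\mathcal V$ into its parts that are even and odd in $u$. Both lie in $\mathcal V$.

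The recursion has the form $\hat f_h((j,x)\mid\cdot)=\hat M_j\hat f_{h-1}(x\mid\cdot)$, where the random linear maps $\hat M_j$ on $\mathcal V$ are drawn afresh at each level. If the empirical law $\hat\mu$ charges all states, the empirical projection onto $\mathcal V$ is
$$g\mapsto g-\langle g,u\rangle\,\frac{u/\hat\mu}{\sum_s1/\hat\mu(s)}.\tag{8}$$
Otherwise it is one of finitely many interpolation maps. So $\hat M_j$ is bounded uniformly in $n$, and $\mathbb E\hat M_j$ converges to the population map $M_j$. By symmetry, $\mathbb E\hat M_j$ commutes with the flip $u\mapsto-u$.

For an odd function $g(i,u)=u\,o_i$,
$$(M_jg)(i,u)=\tfrac78\,u\,o_j\big(\mathbf 1\{i=j\}-\tfrac13\big),\qquad\text{so}\qquad\sum_j\mathsf E|M_jg|=\tfrac76\,\mathsf E|g|.$$
For large $n$, therefore, $\sum_j\mathsf E|(\mathbb E\hat M_j)g|\ge\frac87\mathsf E|g|$ for all odd $g\in\mathcal V$. Let $O_h$ be the expected $\|\cdot\|_1$ norm of the odd part of $\hat f_h$. Conditional Jensen gives $O_h\ge\frac87O_{h-1}$.

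Suppose the first two batches visit all states. Then $\hat f_1(k\mid i,u)=\mathbf 1\{i=k\}$. By (8), the odd part of $\hat f_2((j,k)\mid\cdot)$ at $i\ne j$ is a multiple of
$$\hat P(i'=k\mid j,+1)-\hat P(i'=k\mid j,-1),$$
where $\hat P$ is the empirical kernel. The multiplier tends to $1/6$ in absolute value. The central limit theorem now gives $O_2\gtrsim n^{-1/2}$. Since $f_H$ is even, $\mathbb E\|\hat f_H-f_H\|_1\ge O_H$. $\square$

## Appendix C: Omitted Proofs in Section 5

Put $L=1/(a\lambda)$. The condition $n\ge n_0$ implies
$$\lambda^2a^5n\ge H^2,\qquad a^2n\ge HL^4,\qquad n\ge L^3,\qquad n\ge H\Gamma^2,\qquad an\ge\Gamma\ge dm/\lambda.\tag{9}$$
Lemmas 5.1 and 5.2 are invariant under rescaling, so we prove them for $\bar b=1$.

### C.1 Proof of Lemma 5.1

**Deterministic bounds.** Since $W_i\in[a,1]$, we have $1\le w\le1/a$. Jensen's inequality gives $1/V\le w$.

For $t\in[0,1]$ we have $\mathrm{cl}(tz)\ge t\,\mathrm{cl}(z)$. Since $\mathsf E[\phi^\top A_i\phi]\ge\lambda\|A_i\|$, it follows that $\mathsf EW_i\ge\lambda\,\mathrm{cl}(\|A_i\|)$. Also, every $\theta$ satisfies $\|\theta\|\,\mathsf E|\phi^\top\theta|\ge\mathsf E(\phi^\top\theta)^2\ge\lambda\|\theta\|^2$, so
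$$\sup_s|\phi(s)^\top\theta|\le\|\theta\|\le\lambda^{-1}\mathsf E|\phi^\top\theta|.\tag{10}$$
Together these give $b\le\mathsf EQ/\lambda$.

**The mean of $V$.** Write $z_i=\phi_i^\top A_i\phi_i$ and $\omega_i=W_i(S_i)$. Then $\|G_i\|_F\le a^{-2}$ and
$$\langle A_i,G_i\rangle=\frac{z_i}{\omega_i^2}(Y_i-\omega_i)\le Y_i-\omega_i+a.$$
To check the inequality, consider three cases.

- If $a^2\le z_i\le1$, the ratio $z_i/\omega_i^2$ equals $1$.
- If $z_i>1$, the ratio exceeds $1$ and $Y_i-\omega_i\le0$.
- If $z_i<a^2$, then $\omega_i=a$ and the left side is at most $Y_i$.

The map $[\cdot]_+$ does not increase the Frobenius norm. Expanding the square in (3) and summing gives
$$0\le\|A_{n+1}\|_F^2\le2a^5\sum_{i\le n}\big(Y_i-\omega_i+\tfrac32a\big)\le3a^5n.$$
Since $A_i$ is independent of the $i$-th transition, taking expectations yields $\mathbb E\,\mathsf EV\le\mathsf EY+2a$.

**The matrix inequality.** Since $[A]_+\succeq A$, we have $A_{n+1}\succeq a^5\sum_iG_i$. Hence $\frac1n\sum_iG_i\preceq\sqrt{3/(a^5n)}\,I$. The conditional mean of $G_i$ given the earlier transitions is
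$$\bar G_i=\mathsf E\big[(YW_i^{-2}-W_i^{-1})\phi\phi^\top\big].$$
The martingale average $U=\frac1n\sum_i(\bar G_i-G_i)$ satisfies $\mathbb E\|U\|_F^2\le a^{-4}/n$. By Jensen, $w^2\le\frac1n\sum_iW_i^{-2}$, and so
$$\mathsf E[w^2Y\phi\phi^\top]-\Sigma_w\preceq\frac1n\sum_i\bar G_i\preceq\Big(\sqrt{3/(a^5n)}+\|U\|_F\Big)I=:\lambda\Delta I.$$
As $\Sigma_w\succeq\lambda I$, this proves (2). By (9), $\mathbb E\Delta\le3/(\lambda\sqrt{a^5n})\le3/H$. $\square$

### C.2 Proof of Lemma 5.2

Condition on the first $n$ transitions. Let $\psi=\sqrt w\,\Sigma_w^{-1/2}\phi$, so that $\mathsf E\psi\psi^\top=I$ and $\|\psi\|^2\le L$. Write $\Pi_wy=\phi^\top\bar\theta$, and note that $\|\Pi_wy\|_w^2\le\mathsf E[wy^2]\le1/a$. Define
$$E=\frac1n\sum_{i>n}\psi_i\psi_i^\top-I,\qquad
\xi=\frac1n\sum_{i>n}\psi_i\sqrt{w(S_i)}\,\big(y_i-\phi_i^\top\bar\theta\big),\qquad
R=\Sigma_w^{1/2}(\hat\theta-\bar\theta)-\xi.$$
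Both $E$ and $\xi$ are averages of independent centered terms, with Frobenius or Euclidean norms at most $2L$ and $2L/\sqrt a$ respectively. For $k=2,3$, the $2k$-th moments of their norms are therefore $O((L^2/n)^k)$ and $O((L^2/(an))^k)$.

**The remainder.** If $\|E\|\le1/2$, then $\hat\Sigma\succeq\frac\lambda2I$ and $R=((I+E)^{-1}-I)\xi$. In all cases,
$$\|\hat f\|_w^2\le\|\hat\theta\|^2/a\le2L\,\hat\theta^\top\hat\Sigma\hat\theta\le2L/a.$$
Hence
$$\|R\|\le2\|E\|\|\xi\|+3\sqrt{L/a}\;\mathbf 1\{\|E\|>1/2\}.$$
The moment bounds and (9) give
$$\mathbb E\|R\|^2\lesssim\frac{L^4}{an^2}+\frac{L^7}{an^3}\lesssim\frac a{Hn}.$$

**The variance.** Let $\bar y=\mathsf E[y\mid s]$. Then
$$n\,\mathbb E\|\xi\|^2=\mathsf E\big[\|\psi\|^2w(y-\bar y)^2\big]+\mathsf E\big[\|\psi\|^2w(\bar y-\Pi_w\bar y)^2\big].$$
Since $y^2\le\beta Y$, condition (2) bounds the first term by
$$\beta\operatorname{tr}\big(\Sigma_w^{-1}\mathsf E[w^2Y\phi\phi^\top]\big)\le(1+\Delta)d\beta.$$
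For the second term, let $y^\circ$ be the unweighted projection of $\bar y$ onto the features, so that $|y^\circ|\le\lambda^{-1/2}$. For every $\theta$, the second term is at most
$$\frac La\,\mathsf E(\bar y-y^\circ)^2=\frac La\,\mathsf E\big[(\bar y-y^\circ)(\bar y-\phi^\top\theta)\big]\le2\Gamma\,\mathsf E|\bar y-\phi^\top\theta|.$$
It is thus at most $2\Gamma\rho$.

**Conclusion.** Since $\xi$ is centered,
$$\mathbb E\|\hat f-\Pi_wz\|_w^2\le(1+1/H)\big(\|\Pi_w(y-z)\|_w^2+\mathbb E\|\xi\|^2\big)+(1+H)\,\mathbb E\|R\|^2.$$
Apply Lemma 3.1 and average over the first $n$ transitions, using $\mathbb E\Delta\le3/H$. $\square$

### C.3 Proof of Lemma 5.3

The value $\max\{V,|\hat f|\}$ minimizes $\hat f^2/Q+Q$ over $Q\ge V$. Hence $\Psi_h(x)\le\|\hat f\|_w^2+\mathsf EV$. Apply Lemma 5.1, and Lemma 5.2 with $z=0$. Using $\beta,\rho\le\bar b$ and (9), we get
$$\mathbb E_{h-1}\Psi_h(x)\le(1+C/H)\,\mathsf E[y^2/Y+Y]+Ca\,\bar b_h(x).$$
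The first claim follows from $|y|\le Y\le\bar b_h(x)$. The second follows by summing over $x$ and using (6) or its local form. $\square$

### C.4 Proof of Lemma 5.4

**(a)** Fix $(h,x)$ and suppress $x$. By (1), $\Pi_wf_h=\Pi_wB_hf_{h-1}$. Also $\|f_h-\Pi_wf_h\|_w\le\|f_h-g_h\|_w\le\zeta\|f_h\|_w$. Pythagoras' theorem gives
$$(1-\zeta^2)\|f_h\|_w^2\le\|\Pi_wB_hf_{h-1}\|_w^2,$$
$$\|f_h^\star-f_h\|_w^2\le\|\Pi_wB_h(f^\star_{h-1}-f_{h-1})\|_w^2+\zeta^2\|f_h\|_w^2.$$
Sum over $x$ and apply Lemmas 3.1 and 5.1 and (6), recalling that $1/Q\le w$. Since $\chi_0^2(f_0)=1$, the first inequality yields
$$\mathbb E\sum_x\|f_h\|_w^2\le\Big(\frac{1+3/H}{1-\zeta^2}\Big)^h\lesssim1.$$
The second then yields
$$\mathbb E\chi_h^2(f_h^\star-f_h)\le(1+3/H)\,\mathbb E\chi_{h-1}^2(f^\star_{h-1}-f_{h-1})+C\zeta^2.$$
Iterate and apply (7).

**(b)** Put $g_0=f_0$ and $e_h=f_h^\star-g_h$. Since $g_h$ is linear,
$$e_h=\Pi_wB_he_{h-1}+\Pi_wv_h,\qquad v_h:=\mathsf E[B_hg_{h-1}\mid s]-g_h.$$
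By (1), $\|v_h\|_1\le2\delta$. Define
$$\Lambda_h=\mathbb E\sum_x\Big(\Psi_h(x)\;\mathsf E\frac{e_h(x\mid s)^2}{Q_h(x\mid s)}\Big)^{1/2}.$$
Cauchy–Schwarz gives $\mathbb E\|e_h\|_1\le\Lambda_h$.

For the first part of $e_h$, sum over the children $x$ of one word $x'$. Cauchy–Schwarz, Lemmas 3.1 and 5.1, and the local forms of (6) and Lemma 5.3 give
$$\mathbb E_{h-1}\sum_x\Psi_h(x)^{1/2}\|\Pi_wB_he_{h-1}\|_w\le\Big(1+\frac CH\Big)\Big(\Psi_{h-1}(x')\;\mathsf E\frac{e_{h-1}(x'\mid s)^2}{Q_{h-1}(x'\mid s)}\Big)^{1/2}.$$
For the second part, the bounds $\Sigma_w\succeq(\lambda/\bar b)I$ and $w\le1/(a\bar b)$ give
$$\|\Pi_wv_h\|_w=\big\|\Sigma_w^{-1/2}\mathsf E[w\phi v_h]\big\|\le\frac{\mathsf E|v_h(x\mid s)|}{a\sqrt{\lambda\bar b}},$$
while $\mathbb E_{h-1}\Psi_h(x)^{1/2}\lesssim\sqrt{\bar b}$. Therefore
$$\Lambda_h\le(1+C/H)\Lambda_{h-1}+\frac{C\delta}{a\sqrt\lambda},\qquad\Lambda_0=0.$$
It follows that $\varepsilon_{\rm app}\le\delta+\max_h\Lambda_h\lesssim mH^2\lambda^{-3/2}\delta$. $\square$

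### C.5 Proof of Lemma 5.5

Choose states $s^1,\dots,s^d$ whose features have at least half the supremal absolute determinant. By Cramer's rule, every $\phi(s)$ is a combination of their features with coefficients in $[-2,2]$. Hence
$$\sum_x\sup_s|g_h(x\mid s)|\le2\sum_{j\le d}\sum_x|g_h(x\mid s^j)|\le4d.$$

Let $\beta_x,\rho_x$ be the quantities of Lemma 5.2 at $(h,x)$, and put $t=\|\hat f_{h-1}-f_{h-1}\|_1+\delta$. Applying (10) to $\hat f_{h-1}-g_{h-1}$ gives
$$\sum_x\beta_x\le m\sum_{x'}\sup_s|\hat f_{h-1}(x'\mid s)|\le m(4d+t/\lambda).$$
This also holds for $h=1$, where the middle sum equals $1$. By (1), $\sum_x\rho_x\le t$.

Let $\mathcal E_h=\mathbb E\chi_h^2(\hat f_h-f_h^\star)$. Apply Lemma 5.2 conditionally with $z=B_hf^\star_{h-1}$ and sum over $x$. By (6), (9) and Lemma 5.3,
$$\mathcal E_h\le(1+C/H)\mathcal E_{h-1}+\frac Cn\big(md^2+\Gamma\,\mathbb Et\big).$$
By (7), $(\mathbb Et)^2\lesssim\mathcal E_{h-1}+(\varepsilon_{\rm app}+\delta)^2$. By (9),
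$$\frac{\Gamma\,\mathbb Et}n\le\frac{(\mathbb Et)^2}H+\frac{H\Gamma^2}{n^2}\le\frac{(\mathbb Et)^2}H+\frac1n.$$
Thus
$$\mathcal E_h\le(1+C/H)\mathcal E_{h-1}+\frac{Cmd^2}n+\frac{C(\varepsilon_{\rm app}+\delta)^2}H.$$
Iterating from $\mathcal E_0=0$ proves the lemma. $\square$

## Appendix D: Omitted Proofs in Section 4

### D.1 Proof of Theorem 4.2

Fix the data and the state $s$, and let $\mathbf E$ denote expectation over the particles. Then $\mathbf EN_x=nb_h(x)$ for each word $x$ of length $h$.

**Truncation.** Let $\pi_x=\Pr(X_h=x\mid s_H=s)$, which is the true mass of the leaves below $x$. Call $x$ *heavy* if $\pi_x>4b_h(x)$. Obtain a vector $t$ on the leaves from $f_H(\cdot\mid s)$ by zeroing every leaf that is heavy or has a heavy ancestor. Let $\tau$ be the mass removed, and let $t_x$ be the $t$-mass below $x$. Then $t_x\le4b_h(x)$ for every word $x$.

**Particle error.** The process $M_h=\sum_{x\in\mathcal R^h}N_xt_x/(nb_h(x))$ is a martingale with $M_0=1-\tau$. Its $h$-th increment has variance
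$$\sum_x\frac{t_x^2}{nb_h(x)}\le\frac4n.$$
So $\mathbf E|M_H-1|\le\tau+2\sqrt{H/n}$.

Let $\hat\nu$ and $\nu_t$ be the measures on leaves with masses $N_x|\hat f_H(x\mid s)|/(nb_H(x))$ and $N_xt_x/(nb_H(x))$. Write $|\cdot|$ for the $\ell_1$ norm on leaves. Then $\tilde p=\mathbf E[\hat\nu/|\hat\nu|]$, $\ \mathbf E\nu_t=t$ and $|\nu_t|=M_H$. Moreover,
$$\big|\hat\nu/|\hat\nu|-\nu_t\big|\le|M_H-1|+2|\hat\nu-\nu_t|,\qquad
\mathbf E|\hat\nu-\nu_t|\le|\hat f_H(\cdot\mid s)-f_H(\cdot\mid s)|+\tau.$$
Consequently,
$$|\tilde p(\cdot\mid s)-f_H(\cdot\mid s)|\le2|\hat f_H(\cdot\mid s)-f_H(\cdot\mid s)|+4\tau+2\sqrt{H/n}.\tag{11}$$

**The removed mass.** We have $\tau\le2\sum_h\sum_x(\pi_x-2b_h(x))_+$. The quantity $\pi_x$ is the conditional expectation of $f_h(x\mid s_h)$ given $s_H=s$. Since $|\hat f_h|\le Q_h\le b_h$,
$$(f_h-2b_h)_+\le|f_h-f_h^\star|+(f_h^\star-\hat f_h)^2/Q_h.$$
Jensen's inequality and Lemma 5.5 give
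$$\mathbb E\,\mathsf E\tau\lesssim H\big(\varepsilon_{\rm app}+Hmd^2/n+(\varepsilon_{\rm app}+\delta)^2\big).$$
By Lemma 5.4(b) we may assume $\varepsilon_{\rm app}+\delta\le1$, since otherwise the claimed bound is trivial. Also $n\ge H^3md^2$. The right side is therefore at most a constant times $\sqrt{Hmd^2/n}+H(\varepsilon_{\rm app}+\delta)$. Insert this in (11) and use (7) and Lemmas 5.4(b) and 5.5 to obtain the stated error.

**Running time.** Evaluating $Q$ or $w$ at one state costs $O(nd^2)$, so one call to Fit costs $O(n^2d^2)$. Each occupied word causes at most $m$ calls. By Lemmas 5.1 and 5.3, the expected number of occupied words is at most $n\sum_h\mathbb E\sum_xb_h(x)\lesssim nH/\lambda$. $\square$

### D.2 Proof of Theorem 4.3

**Construction.** Let $J=\lfloor H/(2\ell+2)\rfloor$, $\ M=d^2\lfloor m/2\rfloor$ and $\alpha=c\min\{J^{-1/2},\sqrt{M/n}\}$, where $c\le1/2$ is a small constant. For $\sigma\in\{\pm1\}^{J\times M}$, build a chain from $J$ blocks. Block $j$ does the following.

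1. It jumps to a uniform state $s$, with a fixed reward.
2. It stays at $s$ for $\ell$ steps and emits the base-$m$ digits of $s$.
3. It jumps to a uniform state $s'$ and emits a symbol encoding $(k,\xi)$. Here $k$ is uniform on $\lfloor m/2\rfloor$ values, and $\xi\in\{\pm1\}$ has conditional mean $\alpha\sigma_j(s,s',k)$.
4. It stays at $s'$ for $\ell$ steps and emits the digits of $s'$.

Any remaining steps keep the state and emit a fixed reward. All marginals are uniform. From every initial state, the reward sequence is equivalent to $J$ independent pairs $(I_j,\xi_j)$, where $I_j=(s,s',k)$ is uniform on $M$ values.

**Separation.** Suppose $\sigma$ and $\sigma'$ differ in at least $JM/8$ coordinates. Let $p_j$ be the fraction of differences in block $j$, and put $v=(\sigma-\sigma')/2$ and $t=J^{-1/2}$. Under $\sigma$, the function $\exp\big(\mathrm it\sum_j\xi_jv_j(I_j)\big)$ has mean
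$$\prod_j\big(1-p_j+p_j\cos t+\mathrm i\,p_j\alpha\sin t\big).$$
Under $\sigma'$ its mean is the complex conjugate. The product has modulus at least $(\cos t)^J\ge1/2$. The argument of its $j$-th factor is at least a constant times $p_j\alpha t$ and at most $\alpha\tan t\le2\alpha t$. The total argument is thus of order $\alpha\sqrt J$ and at most $1$. Hence the two laws are at total variation distance $\gtrsim\alpha\sqrt J$.

**Information.** The relative entropy between the data laws of any two of these chains is at most $6nJ\alpha^2\le6c^2JM$. If $JM\ge16$, the Varshamov–Gilbert lemma [25, Lemma 2.9] supplies at least $2^{JM/8}$ sign vectors that pairwise differ in at least $JM/8$ coordinates. For small $c$, Fano's inequality then gives risk $\gtrsim\alpha\sqrt J$. If $JM<16$, Le Cam's two-point bound for $\sigma$ and $-\sigma$ gives the same. Finally, $J\gtrsim H/\ell$ and $M\gtrsim md^2$. $\square$

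### D.3 Proof of Corollary 4.4

We apply Theorem 4.1 to a rounded return with added noise. Put
$$\sigma=\frac{4qH^2}{\varepsilon},\qquad\kappa=\frac{\varepsilon\,\iota_K}{q\sigma},\qquad\kappa_h=\kappa\gamma^{h-H},\qquad M=\Big\lceil\frac1{(1-\gamma)\kappa}\Big\rceil.$$
The choice of $H$ gives $\gamma^{-H}\ge4q^2H^2K/\varepsilon^2$, which says that $\kappa_0\ge1/(1-\gamma)$.

Take $\mathcal X_h=(\mathbb Z/3M\mathbb Z)^q$ and $u_h(r,x')=x'+\lfloor r/\kappa_h\rfloor$, rounding coordinatewise. Let $\nu(x)\propto e^{-|x|/\sigma}$, where $|x|$ is the circular $\ell_1$ distance to $0$.

**Realizability.** Let $G=\sum_{t\ge0}\gamma^tr^{(t)}$ be the return from $s_h$, where $r^{(t)}$ is the reward $t$ steps later. Then
$$X_h=X_0+\sum_{t<h}\lfloor\gamma^tr^{(t)}/\kappa_h\rfloor.$$
In each coordinate, this sum differs from both $G/\kappa_h$ and $\lfloor G/\kappa_h\rfloor$ by at most $h+1/((1-\gamma)\kappa_0)\le H+1$. The array
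$$g_h(x\mid s)=\int\nu\big(x-\lfloor z/\kappa_h\rfloor\big)\,\eta^\pi(s)(dz)$$
is linear by assumption. Since $\log\nu$ is $1/\sigma$-Lipschitz,
$$|\log(g_h/f_h)|\le q(H+1)/\sigma\le\varepsilon/(2H).$$
The statistic is therefore relatively $(\varepsilon/H)$-realizable. Theorem 4.1 with $n\ge\max\{n_0,Hmd^2/\varepsilon^2\}$ gives $\mathbb E\,\mathcal L(\hat p)\lesssim\varepsilon$.

**Decoding.** Map each atom to its representative in $[-M,2M)^q$, multiply by $\kappa$, and clip to $[0,(1-\gamma)^{-1}]^q$. Let $\hat\eta(s)$ be the image of $\hat p(\cdot\mid s)$ under this map, and let $\hat G$ be the image of $X_H$.

If $|X_0|<M$, then $\|\hat G-G\|_\infty\le\kappa(|X_0|+H+1)$. Otherwise $\kappa|X_0|\ge\iota_K$. In both cases,
$$\min\{1,\|\hat G-G\|_\infty/\iota_K\}\le\kappa(|X_0|+H+1)/\iota_K.$$
The right side has mean $O(\kappa q\sigma/\iota_K)=O(\varepsilon)$. Since $D_K$ is a metric bounded by total variation, the triangle inequality gives the error bound.

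Each level has $(3M)^q$ atoms, and $M=O(q^2H^2K/\varepsilon^2)$. This gives the running time. $\square$
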